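# The Ratio Test in Trust-Region Policy Optimization on Large and Infinite State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the trust region method for policy optimization of Zhao, Li and Wen still works when its state space is unbounded. The method compares the actual and predicted increases of the total expected reward, and uses their ratio to accept a step and adjust the radius. Its known convergence proof relies on the smallest initial probability of a state. We consider countable state spaces and trust regions defined by an $f$-divergence. If $f(0)<\infty$, then for every choice of the algorithmic parameters the method can converge to a suboptimal value. This includes the total variation distance used in the original analysis. If $f(0)=\infty$ and $f$ is differentiable at one, the method always converges to the optimal value. This includes the Kullback–Leibler (KL) divergence used in the original experiments. For the KL divergence, we also bound the number of iterations needed for accuracy $\epsilon$, independently of the state space and the initial distribution. The worst case is a tower of exponentials of height $\Theta(\log(1/\epsilon))$, and a small damping term in the subproblem makes it polynomial.

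**Key words.** reinforcement learning, trust region method, ratio test, $f$-divergence, iteration complexity

## 1. Introduction

In reinforcement learning, an agent looks for a policy that collects the largest expected discounted reward from its environment. Policy-based methods evaluate the current policy and then improve it by optimizing a local model. They are mostly applied to problems with a huge or infinite number of states, many of which are almost never visited. A guarantee for such a method should therefore not depend on the probability of the rarest state.

Trust region policy optimization (TRPO) [13] maximizes the surrogate function of [8] under a bound on the average KL divergence from the current policy. Zhao, Li and Wen [16] replace the KL divergence by a general distance and add the classical ratio test [5], which rejects poorly predicted steps and adapts the radius. They prove global convergence for the total variation (TV) distance on a finite state space, and they use the KL divergence in their experiments. Their estimate of the ratio [16, Lemma 3.4] contains $1/p_0^2$, where $p_0$ is the smallest initial probability of a state. It gives no information on an infinite state space, where the infimum of these probabilities is zero.

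Guarantees free of the state space are known for penalized updates. The natural policy gradient and policy mirror descent methods have dimension-free sublinear rates [2, 15], and dimension-free linear rates under suitable step sizes [7, 12]. The analysis of TRPO in [14] also treats a penalized update. For constrained updates, mirror learning [9] proves convergence when the trust region is a continuous function of the current policy, and [10] shows that noise can prevent convergence. None of these results covers a radius driven by a ratio test. Such a radius depends on the whole history and may tend to zero.

In this paper, we determine for which distances $p_0$ can be removed. We consider exact steps, unparameterized policies and an $f$-divergence, and obtain three results.

1. If $f(0)=\infty$ and $f$ is differentiable at one, the method converges to the optimal value on every countable state space (Theorem 3.3).
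2. If $f(0)<\infty$, it can fail from the uniform policy, whatever its parameters are (Theorem 3.6). In particular, the convergence theorem of [16] for the TV distance does not extend to countable state spaces.
3. For the KL divergence, the iteration complexity is bounded independently of the state space. Its worst case is a tower of exponentials of height $\Theta(\log(1/\epsilon))$, whereas a damped subproblem gives a polynomial bound (Theorems 4.5 and 4.6).

Thus a smooth divergence is safe exactly when it forbids the elimination of an action. The Fisher information matrix cannot detect this property. For instance, the KL divergence and the squared Hellinger distance have proportional second-order expansions, but only the former is safe. To our knowledge, these are the first convergence and complexity results for the ratio test in policy optimization that are free of the state space.

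Section 2 fixes the notation and the model. Section 3 states the method and proves the first two results. Section 4 treats the complexity under the KL divergence, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

We consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,R,\rho_0,\gamma)$. The state space $\mathcal S$ is finite or countable, the action set $\mathcal A$ is finite, and the reward $R$ is bounded. The initial distribution satisfies $\rho_0(s)>0$ for all $s$. We write $H=1/(1-\gamma)$, where $\gamma\in(0,1)$ is the discount factor.

A policy $\pi$ has value functions $V_\pi$ and $Q_\pi$, advantage $A_\pi=Q_\pi-V_\pi$, and total expected reward $\eta(\pi)=\sum_s\rho_0(s)V_\pi(s)$. It is called *positive* if $\pi(a|s)>0$ for all $s,a$. Its visitation frequency $\rho_\pi(s)=\sum_t\gamma^t\mathbb P(s_t=s)$ has total mass $H$ and satisfies
$$\rho_\pi=\rho_0+\gamma\rho_\pi P_\pi, \tag{2.1}$$
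where $P_\pi$ is the state transition matrix. The optimal value function $V^*$ is the unique bounded solution of the Bellman equation. We fix a deterministic optimal policy $s\mapsto a^*(s)$ and denote its total expected reward by $\eta^*$.

The performance difference identity [8] states that
$$\eta(\pi')-\eta(\pi)=\sum_s\rho_{\pi'}(s)\,\langle\pi'(\cdot|s),A_\pi(s,\cdot)\rangle . \tag{2.2}$$
It holds for any initial distribution, including a point mass.

### 2.2. The optimization model

The surrogate function is
$$L_\pi(\pi')=\eta(\pi)+\sum_s\rho_\pi(s)\langle\pi'(\cdot|s),A_\pi(s,\cdot)\rangle .$$
Let $f:(0,\infty)\to[0,\infty)$ be convex and vanish only at $1$. Put $f(0)=\lim_{t\downarrow0}f(t)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$. With the convention $\infty\cdot0=0$, define
$$D_f(p,q)=\sum_{a:\,p_a>0}p_af(q_a/p_a)+f'(\infty)\sum_{a:\,p_a=0}q_a ,\qquad
C_\pi(\pi')=\sum_s\rho_\pi(s)D_f(\pi(\cdot|s),\pi'(\cdot|s)).$$
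We call $C_\pi(\pi')$ the *cost* of the step from $\pi$ to $\pi'$.

The choice $f(t)=t-1-\log t$ gives the divergence $D_{KL}(p\|q)$ of TRPO, and it has $f(0)=\infty$. The TV distance, the squared Hellinger distance, the Jensen–Shannon divergence and the reverse divergence $D_{KL}(q\|p)$ all have $f(0)<\infty$.

### 2.3. Related algorithms

A constrained step is a penalized step whose penalty parameter is a Lagrange multiplier. This form of the $f$-divergence update appears in [4], and the resulting improvement at every state is a case of [9]. In policy mirror descent the penalty parameter is chosen by the user. Here it is produced by the ratio test, and controlling it is the main difficulty.

We borrow several techniques. The logarithmic potential in Section 4 comes from [2, 6], the comparison with a greedy step is in the spirit of [7], and the summation of variances follows [3]. The monotonicity argument in Theorem 3.3 resembles the asymptotic analysis of softmax policies in [2]. A chain of states is used in [11] to prove an exponential lower bound for the softmax policy gradient method, through a different mechanism.

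## 3. The Trust Region Method on Countable State Spaces

### 3.1. Algorithmic Framework

The parameters of the method are $\delta_0>0$, $0<\beta_0<\beta_1<1$ and $0<\gamma_3<\gamma_2\le1<\gamma_1$. Iteration $k$ consists of four steps.

1. Let $\tilde\pi_{k+1}$ be any exact solution of
$$\max_\pi\ L_{\pi_k}(\pi)-\tau C_{\pi_k}(\pi),\qquad\text{s.t. } C_{\pi_k}(\pi)\le\delta_k. \tag{3.1}$$
2. Compute
$$r_k=\frac{\eta(\tilde\pi_{k+1})-\eta(\pi_k)}{L_{\pi_k}(\tilde\pi_{k+1})-L_{\pi_k}(\pi_k)} .$$
If the denominator is zero, stop and keep $\pi_k$ forever.
3. Set $\pi_{k+1}=\tilde\pi_{k+1}$ if $r_k\ge\beta_0$, and $\pi_{k+1}=\pi_k$ otherwise.
4. Set $\delta_{k+1}$ to $\gamma_1\delta_k$ if $r_k\ge\beta_1$, to $\gamma_2\delta_k$ if $\beta_0\le r_k<\beta_1$, and to $\gamma_3\delta_k$ otherwise.

For $\tau=0$ this is [16, Algorithm 3.1]. We take $\tau=0$ throughout Section 3, except in Lemma 3.1, which allows any $\tau\ge0$.

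When discussing one step, we write $\pi,\pi',\delta,r$ for the current policy, the trial point, the radius and the ratio. Unprimed quantities belong to $\pi$ and primed ones to $\pi'$. At a state $s$ we put $p=\pi(\cdot|s)$, $q=\pi'(\cdot|s)$ and $g(s)=\langle q,A(s,\cdot)\rangle$. By (2.2),
$$r=\frac{\mathrm{Act}}{\mathrm{Pred}},\qquad \mathrm{Act}=\sum_s\rho'(s)g(s),\qquad \mathrm{Pred}=\sum_s\rho(s)g(s).$$

The first lemma separates the subproblem over the states.

**Lemma 3.1.** *Subproblem (3.1) has a solution. There is a multiplier $\lambda\ge\tau$ such that, for every solution and every state,*
$$q\in\arg\max\{\langle\hat q,A(s,\cdot)\rangle-\lambda D_f(p,\hat q):D_f(p,\hat q)<\infty\}, \tag{3.2}$$
*and the constraint is active if $\lambda>\tau$. Moreover, (3.2) implies*
$$g(s)\ge\lambda D_f(p,q)\ge0,\qquad V'(s)\ge V(s)+g(s). \tag{3.3}$$
*Conversely, if for some $\lambda>\tau$ the maximizers in (3.2) are unique and have cost $\delta$, then they form the unique solution of (3.1).*

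*Proof.* The policies form a compact set in the product topology. On it, $L_\pi$ is continuous and $C_\pi$ is convex and lower semicontinuous. Hence a solution exists.

The optimal value is concave and nondecreasing in the radius. Let $\lambda-\tau\ge0$ be a supergradient at $\delta$. Then every solution satisfies $(\lambda-\tau)(\delta-C_\pi(\pi'))=0$ and maximizes $L_\pi-\lambda C_\pi$ over the policies of finite cost. Since $\rho(s)>0$, changing one state at a time gives (3.2). Comparison with $\hat q=p$ gives the first part of (3.3), and (2.2) then gives the second.

For the converse, let $\hat\pi$ consist of the maximizers. A feasible $\pi'\ne\hat\pi$ has a strictly smaller value of $L_\pi-\lambda C_\pi$ and no larger cost. So it has a strictly smaller value of $L_\pi-\tau C_\pi$. ∎

By (3.3), no trial point decreases the value at any state. The steps rejected in the examples below are therefore all improvements.

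### 3.2. Theoretical Analysis

#### 3.2.1. Divergences That Are Infinite at Zero

In this part, $f(0)=\infty$ and $f$ is differentiable at $1$. A trial point computed from a positive policy is then positive. The next lemma shows that one state can take over the role of $p_0$.

**Lemma 3.2.** *Fix a state $\bar s$, a set $\mathcal B\subset\mathcal A$ and constants $c,\kappa>0$. Consider the positive policies with*
$$\pi(\mathcal B|\bar s)\ge c,\qquad \pi(\mathcal B^c|\bar s)\ge c,\qquad Q(\bar s,a)\ge Q(\bar s,b)+\kappa\quad(a\in\mathcal B,\ b\notin\mathcal B).$$
*The following statements hold uniformly over these policies.*

1. *For each $\underline\delta>0$, $\mathrm{Pred}$ is bounded below by a positive constant when $\delta\ge\underline\delta$.*
2. *$r\to1$ as $\delta\to0$.*

*Proof.* Let $\varphi(t)=f(1+t)+f(1-t)$ for $t\in[0,1)$. This function is strictly increasing, and $\varphi(t)/t\to0$ as $t\to0$. By convexity, $wf(1+x/w)$ is nonincreasing in $w$ for fixed $x$. Write $t_s=D_{TV}(p,q)$. Jensen's inequality on $\{a:q_a>p_a\}$ and on its complement gives $D_f(p,q)\ge\varphi(t_s)$.

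At $\bar s$, move mass $ct$ from $\mathcal B^c$ to $\mathcal B$, proportionally within each set. This gains at least $c\kappa t$ and has divergence at most $c\varphi(t)$. Choosing $t>0$ with $Hc\varphi(t)\le\underline\delta$ proves the first statement. By (3.2), the same move gives
$$g(\bar s)\ge c\,(\kappa t-\lambda\varphi(t))\qquad\text{for all }t\in[0,1). \tag{3.4}$$

Let $M$ bound the oscillation of $Q_\pi$ over all policies, so that $g(s)\le Mt_s$. Let $\delta\to0$. Since $\rho_0(\bar s)\varphi(t_{\bar s})\le\delta$, we have $g(\bar s)\to0$. Then (3.4) gives $\liminf\lambda\ge\kappa t/\varphi(t)$ for every $t>0$, so $\lambda\to\infty$. From $\lambda\varphi(t_s)\le g(s)\le M$ we obtain $\sup_st_s\to0$, and hence $\|g\|_\infty\to0$.

Taking $t=t_s$ in (3.4) yields $\kappa t_s\le g(\bar s)/c+g(s)$. Therefore
$$\kappa\sum_s\rho(s)t_s\le\Big(1+\frac{H}{c\rho_0(\bar s)}\Big)\mathrm{Pred}.$$
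By (2.1), $\rho'-\rho=\gamma\rho(P_{\pi'}-P_\pi)(I-\gamma P_{\pi'})^{-1}$. Thus $\|\rho'-\rho\|_1\le2H\sum_s\rho(s)t_s$, as in [1]. It follows that
$$|r-1|\le\frac{\|\rho'-\rho\|_1\|g\|_\infty}{\mathrm{Pred}}\le\frac{2H}{\kappa}\Big(1+\frac{H}{c\rho_0(\bar s)}\Big)\|g\|_\infty\to0. \qquad ∎$$

We can now prove global convergence.

**Theorem 3.3 (Convergence).** *Suppose that $f(0)=\infty$, $f$ is differentiable at $1$, and $\pi_0$ is positive. Then $V_{\pi_k}(s)\to V^*(s)$ for every $s$, and $\eta(\pi_k)\to\eta^*$.*

*Proof.* By (3.3), $V_{\pi_k}$ increases to a bounded function $V_\infty$. By dominated convergence, $Q_{\pi_k}\to Q_\infty=R+\gamma PV_\infty$ pointwise.

Suppose that $V_\infty\ne V^*$. Then $V_\infty$ violates the Bellman equation, so $V_\infty(\bar s)<\max_aQ_\infty(\bar s,a)$ at some $\bar s$. Let $\mathcal B$ be the set of maximizers. Since $V_{\pi_k}(\bar s)$ is the $\pi_k$-average of $Q_{\pi_k}(\bar s,\cdot)$, we have $\liminf_k\pi_k(\mathcal B^c|\bar s)>0$. Also, for some $\kappa>0$ and all large $k$, each action in $\mathcal B$ is better than each other action by at least $\kappa$.

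For these $k$, the mass $\pi_k(\mathcal B|\bar s)$ cannot decrease. Otherwise $q_a<p_a$ for some $a\in\mathcal B$ and $q_b>p_b$ for some $b\notin\mathcal B$. Moving a little mass from $b$ back to $a$ would increase the gain without increasing the divergence, contrary to (3.2). Hence Lemma 3.2 applies with fixed constants to all $k\ge k_0$, for some $k_0$. In particular, the method does not stop.

By the second statement of that lemma, there is $\bar\delta>0$ such that $\delta_k\le\bar\delta$ implies $r_k\ge\beta_1$. Thus $\delta_k\ge\min\{\delta_{k_0},\gamma_3\bar\delta\}$ for $k\ge k_0$, and infinitely many steps are accepted. By the first statement, each of them increases $\eta$ by a fixed positive amount. This contradicts the boundedness of $\eta$. ∎

#### 3.2.2. Divergences That Are Finite at Zero

We now assume $f(0)<\infty$. The main case is $f'(\infty)<\infty$, and the other case is treated at the end. Scaling $f$ and $\delta_0$ by the same constant, we may assume $f'(\infty)=1$. Put $d=1+f(0)$. Convexity gives $D_f\le d\,D_{TV}$. If $p$ is deterministic and $t=D_{TV}(p,q)$, then
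$$D_f(p,q)=\psi(t):=t+f(1-t)\ge t .$$
The function $\psi$ is continuous and increasing on $[0,1]$, with $\psi(1)=d$.

We use two actions, $0$ and $1$. At a given state, let $u$ and $u'$ be the probabilities of action $0$ before and after a step. Call $\alpha=Q(s,1)-Q(s,0)$ the *gap*. Comparing the maximizer in (3.2) with the current distribution and with the pure action $1$ gives three rules.

- **(a)** If $u=1$ and $\alpha<\lambda$, then $u'=1$.
- **(b)** If $\alpha>0$, then $u'\le u$ and $\alpha u'\le\lambda du$.
- **(c)** If $u=1$, then $\alpha u'\le\lambda\,(d-\psi(1-u'))$.

Let $\theta=\gamma_1\gamma_3^n$ for a large integer $n$. In this part, $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$, and they depend only on $f$ and the parameters of the method. Set
$$K=\frac{4d}{\theta^2},\qquad \omega=1-\frac1{2K},\qquad N=\frac1{1-\gamma(1-\theta)} .$$
Take $\gamma$ so close to $1$ that $\gamma\theta N>\omega$, and define $\sigma\in(0,1)$ by $\gamma\theta N\sigma=\omega$.

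The states are $o,z,h$ and $x_j,y_j$ for $j\ge1$. In the following table, $x_0$ means $z$, and $M>0$ will be chosen later.

| State | Action 0 (reward 0) | Action 1 | Reward of action 1 |
|---|---|---|---|
| $o$ | stay | stay | $0$ |
| $z$ | stay | stay | $-M$ |
| $h$ | go to $o$ | go to $z$ | $\theta^2$ |
| $y_j$ | go to $x_j$ | go to $z$ | $1/2$ |
| $x_j$ | stay with probability $1-\theta$, otherwise go to $o$ | stay, go to $x_{j-1}$, or go to $z$, with probabilities $1-\theta$, $\theta\sigma$, $\theta(1-\sigma)$ | $K$ if $j=1$, otherwise $1/2$ |

The method will correct $x_1,x_2,\dots$ in turn and never correct $h$. Any radius large enough to change $h$ also makes $y_j$ turn away from $x_j$. The gain predicted at $x_j$ is then lost, and the step is rejected. The policy at $o$ plays no role, so we identify policies that differ only there.

Suppose that a policy plays action $0$ at $z$. Let $u_i$ and $\alpha_i$ be its probability of action $0$ and its gap at $x_i$. Then
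$$V(x_i)=N(1-u_i)\alpha_i,\qquad \alpha_1=K,\qquad \alpha_{i+1}=\tfrac12+\omega(1-u_i)\alpha_i . \tag{3.5}$$
In particular, $\frac12\le\alpha_i\le K$. The gaps at $y_i$, $h$ and $z$ are $\frac12-\gamma V(x_i)$, $\theta^2$ and $-M$.

We first construct the policies that will be accepted. They do not depend on $\rho_0$ or $M$.

**Lemma 3.4.** *For small $\theta$, there are policies $\pi^{(j)}$ and numbers $\lambda^{(j)}\in[1,2]$, $j\ge1$, with the following properties.*

1. *$\pi^{(j+1)}$ consists of the unique maximizers of (3.2) at $\pi^{(j)}$ with multiplier $\lambda^{(j)}$.*
2. *$\pi^{(j)}$ plays action $0$ at $z$, at $h$, at every $y_i$, and at $x_i$ for $i\ge j$.*
3. *Under $\pi^{(j)}$, we have $u_i\le\theta^{2(j-i)}$ and $\alpha_i\ge K/2$ for $i\le j$.*

*Proof.* Let $\pi^{(1)}$ play action $0$ everywhere, and suppose that $\pi^{(j)}$ has been constructed.

At each state, the maximal value in (3.2) is convex in $\lambda$, so it is differentiable outside a countable set. At a point of differentiability, all maximizers have the same divergence and hence the same gain. With two actions and $\lambda>0$, this determines the maximizer. Thus some $\lambda^{(j)}\in[1,2]$ gives uniqueness at all states, and this defines $\pi^{(j+1)}$.

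The gaps at $z$, $h$, all $y_i$, and $x_i$ with $i>j$ are at most $\frac12$. By (a), these states do not change. For $i\le j$, rule (b) gives $u_i'\le4du_i/K=\theta^2u_i$. By (3.5), no $\alpha_i$ decreases.

Take $\theta$ so small that $\psi(1-\theta^2)\ge d-\frac18$. Rule (c) then gives $\alpha_ju_j'\le\frac14$. Hence
$$\alpha'_{j+1}\ge\tfrac12+\omega\alpha_j-\tfrac14\ge\tfrac14+\omega K/2=K/2. \qquad ∎$$

Next we choose the initial masses so that the ratio test selects exactly these policies.

**Lemma 3.5.** *Let $\theta$ be small, $\Delta_1>0$ and $\Delta_j=\theta^{j-1}\Delta_1$. There are numbers $0<m_j=O(\theta\Delta_j)$ such that the following holds whenever $\rho_0(y_j)=m_j$, $\rho_0(x_j)=\theta m_j$ and $\rho_0(h)=m_1$.*

1. *At $\pi^{(j)}$ with radius $\Delta_j$, the trial point is $\pi^{(j+1)}$, and $r\ge1$.*
2. *At $\pi^{(j)}$ with radius $\delta\ge\Delta_j/\gamma_3$, every trial point has $r<\beta_0$, provided that $j=1$ or $\delta\le\gamma_1\Delta_j/\theta$.*

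*Proof.* Put $w_i=N(\theta+\gamma)m_i$, so that $m_i\le2\theta w_i$. If a policy plays action $0$ at $y_i$ with probability $v_i$, then (2.1) gives
$$\rho(x_i)=N(\theta+\gamma v_i)m_i+\omega(1-u_{i+1})\rho(x_{i+1}). \tag{3.6}$$
Under $\pi^{(j)}$, we have $\rho(x_i)=w_i$ for $i\ge j$. For $i<j$, the frequency $\rho(x_i)$ depends only on $w_i,\dots,w_{j-1}$ and is at most their sum.

*Choice of the masses.* Suppose that $0<w_i\le2\Delta_i$ has been chosen for all $i<j$. Under $\pi^{(j)}$,
$$\sum_{i<j}\rho(x_i)u_i\le\sum_{i<j}4\Delta_i\theta^{2(j-i)}\le8\theta\Delta_j . \tag{3.7}$$
The cost of the step to $\pi^{(j+1)}$ is $w_j\psi(1-u_j')$ plus a term in $[0,8d\theta\Delta_j]$ that does not depend on $w_j$. Choose $w_j$ to make this cost equal to $\Delta_j$. Since $u_j'\le\theta^2$, we obtain
$$w_j=(1+o(1))\Delta_j/d$$
uniformly in $j$ and $\Delta_1$. In particular, $0<w_j\le2\Delta_j$, and the induction continues.

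*First statement.* By the converse in Lemma 3.1, the trial point is $\pi^{(j+1)}$. Its gain $g$ is supported on the states $x_i$. By (3.6), $\rho'(x_i)\ge\rho(x_i)$ for all $i$. Hence $r\ge1$.

*Second statement.* The gap at $y_i$ is negative for $i<j$, so these states and $z$ do not change. Suppose that $\lambda>\theta^2$. Then $h$ and $o$ do not change either, and the constraint is active. By (3.7),
$$\delta\le d\Big(8\theta\Delta_j+\sum_{i\ge j}(w_i+m_i)\Big)=(1+o(1))\Delta_j<\Delta_j/\gamma_3,$$
which is a contradiction. Thus $\lambda\le\theta^2$. By (b), we get $v_j'\le2d\theta^2$ and $u_j'\le\frac12$. The latter gives $\mathrm{Pred}\ge w_jK/4$.

It remains to bound $\mathrm{Act}$. By (3.6), $\rho'(x_i)\le\sum_{l\ge i}w_l\le4\Delta_i$ for all $i$. At $x_j$ we have the stronger estimate
$$\rho'(x_j)\le N(\theta+2d\theta^2)m_j+\sum_{i>j}w_i=O(\theta\Delta_j).$$
The contributions to $\mathrm{Act}$ are as follows.

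- Since $g(x_i)\le Ku_i$, the states $x_i$ contribute $O(\theta K\Delta_j)$. For $i<j$, this uses the sum in (3.7).
- The states $y_i$ contribute at most $\sum_{i\ge j}m_i=O(\theta\Delta_j)$.
- The state $h$ has frequency $m_1$ under every policy. Since $\psi(t)\ge t$, it contributes at most $\theta^2\min\{m_1,\delta\}=O(\theta\Delta_j)$.

Therefore $r=O(\theta)<\beta_0$. ∎

Only the start from the uniform policy is left to arrange.

**Theorem 3.6 (Failure).** *Suppose that $f(0)<\infty$. For every choice of the parameters of the method, there is a countable MDP with two actions on which the method, started from the uniform policy, satisfies $\sup_k\eta(\pi_k)<\eta^*$. This holds for every choice of the exact solutions of (3.1).*

*Proof.* First let $f'(\infty)=1$, and fix $\theta$ as in the two lemmas. Under the uniform policy, $V(z)=-Z$ with $Z=MH/2$, and all values are at most $KH$. Moreover, $V(x_j)\ge-Z/2$, since the process leaves $x_j$ for $o$ with probability $\frac12$. The gaps at $h$, $y_j$ and $x_j$ are therefore at most
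$$\theta^2-\gamma Z,\qquad \tfrac12-\gamma Z/2,\qquad K+\gamma\theta\big(KH-(1-\sigma)Z\big).$$
Fix $M$ so large that these numbers are negative. Then $\pi^{(1)}$ is the unique greedy policy.

Choose $\rho_0(z)=\zeta\in(0,\frac12)$ with $2\zeta Hd\le\delta_0$. Apply Lemma 3.5 with $\Delta_1=\gamma_1\gamma_3^{n_1}\delta_0$, and put the remaining mass on $o$. The total mass $\mu$ of $h$ and all $x_j,y_j$ tends to zero as $n_1\to\infty$.

Once $\mu\le\zeta$, the policy $\pi^{(1)}$ is feasible at $k=0$, so it is the trial point. For this step,
$$\mathrm{Act}\ge\zeta Z,\qquad \mathrm{Pred}\le\zeta Z+\mu H\|A\|_\infty,$$
where $A$ does not depend on $\rho_0$. Hence $r_0\ge\beta_1$ for large $n_1$. We obtain $\pi_1=\pi^{(1)}$ and $\delta_1=\gamma_1\delta_0$.

By Lemma 3.5, the next $n_1$ steps are rejected, and $\pi^{(2)}$ is then accepted at radius $\Delta_1$. After an acceptance at radius $\Delta_j$, the radius becomes $\gamma_1\Delta_j=\gamma_3^{-n}\Delta_{j+1}$. So $n$ rejections follow, and the next acceptance occurs at radius $\Delta_{j+1}$. Every $\pi^{(j)}$ has $V(h)=0$, while $V^*(h)=\theta^2$. Thus $\eta^*-\eta(\pi_k)\ge m_1\theta^2$ for all $k$.

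If $f'(\infty)=\infty$, keep only the states $o,z,h$. The first step is the same, with $(f(0)+f(2))/2$ in place of $d$. Afterwards any change at $h$ or $z$ has infinite cost, so the method stops at a suboptimal policy. ∎

The failure is also visible on finite state spaces. Delete $x_i,y_i$ for $i>J$ and move their mass to $o$. The estimates for the first $J$ stages remain valid. On this MDP with $2J+3$ states, the error stays at least $m_1\theta^2$ for $J$ iterations, and $m_1\theta^2$ does not depend on $J$.

Combining the two theorems gives a characterization.

**Corollary 3.7.** *Let $f$ be differentiable at $1$, and fix the parameters of the method. The method converges to $\eta^*$ from the uniform policy on every countable MDP if and only if $f(0)=\infty$.*

## 4. Iteration Complexity under the KL Divergence

In this section, $f(t)=t-1-\log t$, the rewards lie in $[0,1]$, $\pi_0$ is uniform, and $\tau\in[0,1]$. Let
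$$T_\epsilon=\min\{k:\eta^*-\eta(\pi_k)\le\epsilon\}.$$
Define $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$.

### 4.1. Estimates for a Single Step

Let $\pi$ be positive and not optimal, and put $E=\|V^*-V\|_\infty\le H$. Its multiplier is positive. Indeed, if $\lambda=0$, a positive $q$ would maximize $\langle q,A(s,\cdot)\rangle$ at every state, and this forces $A\equiv0$. For any $\lambda>0$, the maximizers in (3.2) are unique. We denote their cost by $\mathcal C(\lambda)$, which is nonincreasing in $\lambda$.

**Lemma 4.1.** *For every $\lambda>0$,*
$$\frac{p_a}{q_a}=1+\frac{g(s)-A(s,a)}{\lambda},\qquad \sum_a\frac{(p_a-q_a)^2}{q_a}=\frac{g(s)}\lambda,\qquad E'\le\gamma E+\lambda . \tag{4.1}$$
*Moreover, $\mathcal C(\lambda)\le HE/\lambda$.*

*Proof.* Stationarity says that $A(s,a)+\lambda p_a/q_a$ does not depend on $a$. Its $q$-average is $g(s)+\lambda$, which proves the first identity. Averaging that identity with $p$ gives the second.

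Since $p_a/q_a>0$, we have $\max_aQ(s,a)\le V(s)+g(s)+\lambda\le V'(s)+\lambda$. Together with $V^*(s)-\max_aQ(s,a)\le\gamma E$, this bounds $E'$. The last claim follows from (3.3) and $g\le E$. ∎

The following estimate of the ratio involves neither $p_0$ nor the horizon.

**Lemma 4.2.** *If $\lambda\ge8E$, then $|r-1|\le\sqrt{8E/\lambda}$.*

*Proof.* Put $W=V'-V$, which takes values in $[0,E]$, and $U=Q'-Q=\gamma PW$. At each state, let $\bar U=\langle p,U\rangle$ and $\xi=\langle q-p,U\rangle$. Then $W-\bar U=g+\xi$. By (2.1), $\sum_s\rho\,(W-\bar U)=\mathrm{Act}$. Hence
$$|\mathrm{Act}-\mathrm{Pred}|\le X:=\sum_s\rho\,|\xi| .$$
Jensen's inequality and (2.1) give $\sum_s\rho\,\langle p,U^2\rangle\le\sum_s\rho\,W^2$. Therefore
$$\sum_s\rho\,\mathrm{Var}_p(U)\le\sum_s\rho\,(W-\bar U)(W+\bar U)\le2E(\mathrm{Pred}+X).$$

Since $A\le E$, (4.1) gives $q_a\le2p_a$. Thus $\sum_a(p_a-q_a)^2/p_a\le2g/\lambda$, and so $\xi^2\le(2g/\lambda)\mathrm{Var}_p(U)$. By the Cauchy–Schwarz inequality, $x=X/\mathrm{Pred}$ satisfies
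$$x^2\le\frac{4E}{\lambda}(1+x).$$
As $4E/\lambda\le\frac12$, we get $x\le1$, and then $x^2\le8E/\lambda$. ∎

We also need to relate the radius to the multiplier. Let $G=\sum_s\rho(s)\langle p,A(s,\cdot)^2\rangle$ and $\kappa=G/(4H^2)$.

**Lemma 4.3.** *We have*
$$\frac{G}{4\lambda^2}\le\mathcal C(\lambda)\le\frac{3G}{2\lambda^2}\quad(\lambda\ge4H),\qquad\qquad \mathcal C(\lambda)\ge\kappa\Big(\log\frac\kappa\lambda-1\Big)\quad(\lambda>0).$$

*Proof.* Let $\lambda\ge4H$, and put $y_a=(g-A(s,a))/\lambda\in[-\frac14,\frac14]$ and $v=\langle p,A(s,\cdot)^2\rangle$. Then
$$f(q_a/p_a)=\int_0^{y_a}\frac{y\,dy}{(1+y)^2}\in[y_a^2/4,\ y_a^2],\qquad \sum_ap_ay_a^2=\frac{g^2+v}{\lambda^2}.$$
By (4.1), $g/\lambda=\sum_aq_ay_a^2\le\frac43(g^2+v)/\lambda^2$. Since $g\le\lambda/4$, this gives $g^2\le(g^2+v)/3$, that is, $g^2\le v/2$. Summing over the states proves the first claim.

For the second claim, note that $\langle p,A\rangle=0$ and $|A|\le H$. So the negative part of $A$ has integral at least $G/(2H)=2H\kappa$ under the measure $\rho(s)\pi(a|s)$. The pairs with $A>-\kappa$ contribute at most $H\kappa$. Hence the pairs with $A\le-\kappa$ have measure at least $\kappa$. On them, $f(q_a/p_a)\ge\log(p_a/q_a)-1\ge\log(\kappa/\lambda)-1$. ∎

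### 4.2. Upper Bounds

Fix $\epsilon\in(0,\frac12]$, and put $\ell=\log(2H/\epsilon)$ and $T=\lceil H\ell\rceil$. Let $\bar k\le T_\epsilon$ be finite. We consider the iterations $k<\bar k$, for which $E_k\ge e_k:=\eta^*-\eta(\pi_k)>\epsilon$.

Call an accepted iteration *deep* if $\lambda_k<E_k/(2H)$, and *shallow* otherwise. By (4.1), a deep iteration multiplies $E_k$ by at most $1-1/(2H)$. So there are at most $2H\ell$ deep iterations. Define
$$B_k=H\log|\mathcal A|+2H^2(1+\ell)+H\sum_{\text{deep }i<k}\log(1+H/\lambda_i).$$
The next lemma shows that only deep iterations can make an optimal action very unlikely.

**Lemma 4.4.** *For $k\le\bar k$,*
$$\inf_s\pi_k(a^*(s)|s)\ge e^{-B_k},\qquad \sum_{\text{shallow }i<k}\frac{e_i}{\lambda_i}\le B_k .$$
*For $k<\bar k$, we also have $G_k\ge\epsilon^2e^{-TB_k}/(4H)$.*

*Proof.* Let $\rho^*$ be the visitation frequency of the optimal policy from an arbitrary initial distribution $\nu$. Put
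$$\Phi_i=-\sum_s\rho^*(s)\log\pi_i(a^*(s)|s),\qquad X_i=\sum_s\rho^*(s)(V^*-V_{\pi_i})(s).$$
Then $\Phi_0=H\log|\mathcal A|$, and $X_i$ is nonincreasing with values in $[0,H^2]$.

By (4.1), a deep iteration increases $\Phi$ by at most $H\log(1+H/\lambda_i)$. For a shallow iteration, we use $\log(1+y)\le y$, (2.2) and (3.3) to obtain
$$\Phi_{i+1}-\Phi_i\le\frac{X_i-X_{i+1}-\langle\nu,V^*-V_{\pi_i}\rangle}{\lambda_i}.$$
Here $\lambda_i\ge E_i/(2H)\ge\max\{X_i,H\epsilon\}/(2H^2)$. Consequently,
$$\sum_{\text{shallow }i}\frac{X_i-X_{i+1}}{\lambda_i}\le2H^2\int_0^{H^2}\frac{dx}{\max\{x,H\epsilon\}}\le2H^2(1+\ell).$$
It follows that
$$\Phi_k+\sum_{\text{shallow }i<k}\frac{\langle\nu,V^*-V_{\pi_i}\rangle}{\lambda_i}\le B_k .$$
Taking $\nu$ to be a point mass proves the first claim, and taking $\nu=\rho_0$ proves the second.

Let $\mathbb E_*$ denote the expectation under the optimal policy started from $\rho_0$. By (2.2), $e_k=\sum_t\gamma^t\mathbb E_*A_{\pi_k}(s_t,a_t)$. The terms with $t\ge T$ sum to $\gamma^T\mathbb E_*(V^*-V_{\pi_k})(s_T)\le\epsilon/2$. The Cauchy–Schwarz inequality then gives
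$$\sum_{t<T}\gamma^t\mathbb E_*A_{\pi_k}(s_t,a_t)^2\ge\frac{\epsilon^2}{4H}.$$
By the first claim, a path with at most $T$ actions is at least $e^{-TB_k}$ times as likely under $\pi_k$ as under the optimal policy. This proves the bound on $G_k$. ∎

We now count all iterations, including the rejected ones.

**Theorem 4.5 (Upper bounds).** *The following bounds hold for every finite or countable state space and every positive $\rho_0$.*

1. *If $\tau=0$, then $T_\epsilon\le\mathrm{tow}(\lceil C\ell\rceil)$, where $C$ depends only on $\gamma$, $|\mathcal A|$ and the parameters of the method.*
2. *If $0<\tau\le1$, then*
$$T_\epsilon\le\frac{CH^4\ell}{\epsilon}\Big(\log|\mathcal A|+H\ell\log\frac{2H}{\tau}\Big)^2,$$
*where $C$ depends only on $\delta_0,\beta_1,\gamma_1,\gamma_3$.*

*Proof.* Put $B=B_{\bar k}$, $\Lambda=8H/(1-\beta_1)^2$ and $\Lambda'=\Lambda\sqrt{6/\gamma_3}$. By Lemma 4.2, $\lambda_k\ge\Lambda$ implies $r_k\ge\beta_1$. Hence an iteration that does not enlarge the radius satisfies
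$$\delta_k\ge\mathcal C(\lambda_k)\ge\mathcal C(\Lambda)\ge G_k/(4\Lambda^2). \tag{4.2}$$
By Lemma 4.4, all radii up to $\delta_{\bar k}$ are therefore at least some $\underline\delta>0$ with $\log(H/\underline\delta)=O(TB)$.

Suppose that iteration $k$ is rejected and $\lambda_{k+1}\ge\Lambda$. The policy is unchanged, and the new constraint is active. By (4.2) and Lemma 4.3,
$$\frac{\gamma_3G_k}{4\Lambda^2}\le\delta_{k+1}\le\frac{3G_k}{2\lambda_{k+1}^2}.$$
So the multiplier after a rejection is always at most $\Lambda'$.

Mark the accepted iterations with $\lambda_k\le\Lambda'$. By Lemma 4.4, their number is
$$n_{\rm mark}\le2H\ell+\Lambda'B/\epsilon=O(HB/\epsilon).$$
An unmarked accepted iteration enlarges the radius, has $\delta_k=\mathcal C(\lambda_k)\le H$, and does not directly follow a rejection. These iterations therefore form at most $n_{\rm mark}+1$ consecutive runs, each of length $O(TB)$. So the number of accepted iterations is $n_{\rm acc}=O(HTB^2/\epsilon)$. The number of rejections satisfies $\underline\delta\le\delta_0\gamma_1^{n_{\rm acc}}\gamma_3^{n_{\rm rej}}$. Altogether,
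$$\bar k=O(H^2\ell B^2/\epsilon). \tag{4.3}$$
It suffices to bound $B$ independently of $\bar k$.

If $\tau>0$, then $\lambda_i\ge\tau$. Hence $B=O(H\log|\mathcal A|+H^2\ell\log(2H/\tau))$, and the second statement follows.

Now let $\tau=0$, and allow the constants to depend on $\gamma$ and $|\mathcal A|$. The constraint is always active, so a shallow iteration has $\delta_k\le HE_k/\lambda_k\le2H^2$. Thus every radius is at most $\max\{\delta_0,2\gamma_1H^2\}\gamma_1^{2H\ell}=e^{O(\ell)}$.

Since $B_k\ge\ell$, Lemma 4.4 gives $1/\kappa_k\le e^{O(B_k^2)}$. By Lemma 4.3,
$$\log\frac1{\lambda_k}\le1+\log\frac1{\kappa_k}+\frac{\delta_k}{\kappa_k}\le e^{O(B_k^2)} .$$
So a deep iteration satisfies $B_{k+1}\le\exp\exp(\max\{B_k,C_0\})$ for a constant $C_0$. We have $B_0=O(\ell)$, and there are $O(\ell)$ deep iterations. Hence $B$ is bounded by a tower of height $O(\ell)$, and (4.3) gives the first statement. ∎

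The damping parameter enters only through $\log(1/\tau)$. A very small $\tau$ is therefore enough for a polynomial bound.

### 4.3. A Matching Lower Bound

Without damping, the tower cannot be avoided. In the example below, the method first discards an action that looks bad but is in fact optimal. It then shrinks the radius down to the probability that is left on this action.

**Theorem 4.6 (Lower bound).** *Let $\tau=0$, and fix $\gamma\in(0,1)$ and the parameters of the method. For every large $n$, there is a deterministic MDP with $n+3$ states, two actions and rewards in $[0,1]$ such that*
$$\eta^*-\eta(\pi_k)>\frac{\delta_0\gamma^{n+1}}{8n^3}\qquad\text{for all }k\le\mathrm{tow}(n-2).$$
*Consequently, the supremum of $T_\epsilon$ over the MDPs with two actions and discount $\gamma$ is a tower of exponentials of height $\Theta(\log(1/\epsilon))$.*

*Proof.* We use rewards in $[-1,1]$. The map $R\mapsto(R+1)/2$ does not change the iterates and halves the error.

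*The MDP.* The states are $x_0,\dots,x_{n+1}$ and an absorbing state $o$ with zero reward. The actions are *go* and *stop*. At $x_i$, stop leads to $o$ with reward $\gamma^ib_i$, where
$$b_0=-1,\qquad b_i=i/n^3\quad(1\le i\le n),\qquad b_{n+1}=1/n .$$
At $x_i$ with $i\ge1$, go leads to $x_{i-1}$ with reward $0$. At $x_0$, it leads to $o$ with reward $1$.

For the moment, put mass $\mu=\delta_0/n^3$ on $x_{n+1}$ and the rest on $o$. Positive policies still have $\rho>0$, so Lemmas 3.1 and 4.1 apply.

Let $u_i$ be the probability of go at $x_i$, and write $u=u_{n+1}$. Put $W_i=\gamma^{-i}V(x_i)$ and $W_{-1}=1$. Then $|W_i|\le1$ and
$$W_i=u_iW_{i-1}+(1-u_i)b_i,\qquad Q(x_i,\text{go})-Q(x_i,\text{stop})=\gamma^i(W_{i-1}-b_i).$$

*Phases.* Let $\omega=n^{-5}$. The uniform policy is in phase $0$. A positive policy is in phase $k\in\{1,\dots,n\}$ if $u_i\ge1-\omega$ for $i<k$ and $u_i\le\omega$ for $i\ge k$.

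In phase $0$, we have $W_0=0$ and $0\le W_i\le b_i$ for $i\ge1$. In phase $k\ge1$, we have $W_{i-1}\ge1-2n\omega$ for $i\le k$, and $W_{i-1}\le b_{i-1}+\omega$ for $i>k$. Thus, in every phase $k$ and for large $n$, go is the better action exactly at $x_0,\dots,x_k$. At every $x_i$, the two action values differ by a number in $[\alpha,2]$, where $\alpha=\gamma^{n+1}/(2n^3)$. Moreover,
$$\chi:=b_{n+1}-W_n\in[1/(2n),\,1/n].$$

*One step.* At a state $x_i$, let $w$ and $w'$ be the probabilities of the worse action before and after the step. Let $\alpha_i$ be the absolute difference of the two action values. By (4.1),
$$w'<\lambda/\alpha_i,\qquad w/w'=1+(1-w')\alpha_i/\lambda .$$
So the divergence at this state is at most $w\log(1+2/\lambda)$. If $\lambda\le\alpha/2$, we also have $w'\le2\lambda w/\alpha$.

At $x_{n+1}$ we have $w=u$, and each other $x_i$ has frequency at most $\mu u$. The active constraint therefore gives
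$$\delta\le(n+2)\mu u\log(1+2/\lambda),\qquad\text{and so}\qquad \log(1+2/\lambda)\ge\frac{n^2}2\cdot\frac{\delta}{\delta_0u}.$$
Since $\log(1/(\alpha\omega))=O(n)$, it follows for large $n$ that, whenever $\delta\ge\delta_0u$,
$$w'\le\omega\exp\Big(-\frac{\delta}{\delta_0u}\Big)\,w\qquad\text{at every }x_i. \tag{4.4}$$
In particular, the trial point computed in phase $k<n$ is in phase $k+1$.

*The ratio.* Cancelling the common factor $\mu\gamma^{n+1}$ gives
$$r=\frac{(u-u')\chi+u'(W_n'-W_n)}{(u-u')\chi+u\Gamma},\qquad \Gamma=\sum_{i=0}^n\gamma^{-i}g(x_i)\prod_{l=i+1}^nu_l .$$
Assume $\delta\ge\delta_0u$, so that $u'\le\omega u$. There are three cases.

- In phase $0$, we have $\Gamma\le2n^{-2}+2^{-n}$.
- In phases $1,\dots,n-1$, we have $u_n\le\omega$, so $\Gamma\le2(n+1)\omega$.
- In phase $n$, the state $x_n$ switches to go by (4.4), so $\Gamma\ge\frac14$.

In the first two cases, $W_n'\ge W_n$ gives $r\ge1-O(1/n)>\beta_1$. In the third case, $r\le4(1/n+2\omega)<\beta_0$.

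*The run.* Iterations $0,\dots,n-1$ are thus accepted and enlarge the radius. By (4.4), each of them replaces $1/u$ by at least $e^{1/u}$. Hence $\pi_n$ is in phase $n$ and has $1/u\ge\mathrm{tow}(n)$.

From then on, every step is rejected as long as $\delta\ge\delta_0u$. This lasts for at least $\mathrm{tow}(n-1)/\log(1/\gamma_3)\ge\mathrm{tow}(n-2)$ iterations. The policy that always plays go has $W_{n+1}=1$, while $\pi_n$ has $W_{n+1}\le1/n$. So the error is at least $\mu\gamma^{n+1}/2$ throughout.

*A positive initial distribution.* The trial point is unique, and $\pi$ itself is strictly feasible. By the maximum theorem, the trial point depends continuously on $(\rho_0,\pi,\delta)$. The finitely many decisions above are made by strict inequalities. They do not change if a sufficiently small mass is moved from $o$ to each of $x_0,\dots,x_n$. After this perturbation and the rescaling of the rewards, the error still exceeds $\mu\gamma^{n+1}/8$.

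For small $\epsilon$, the largest $n$ with $\mu\gamma^{n+1}/8\ge\epsilon$ is $\Theta(\log(1/\epsilon))$. The last claim follows from this and Theorem 4.5. ∎

## 5. Conclusion

We have determined when the ratio test of [16] remains reliable without a lower bound on the initial distribution. Every $f$-divergence that is finite at zero, including the TV distance, admits a countable MDP on which the method converges to a suboptimal value. Every smooth $f$-divergence that is infinite at zero gives global convergence. For the KL divergence, the complexity is independent of the state space. It is a tower of exponentials in the worst case, and damping reduces it to a polynomial.

The hard instances use very small initial probabilities, so they do not conflict with guarantees that depend on $p_0$. We do not claim that the polynomial bound is sharp, and it is weaker than the rates for penalized methods with prescribed step sizes [12]. Our classification leaves open the divergences that have both $f(0)=\infty$ and a kink at $1$, such as the sum of the KL divergence and the TV distance. Sampled estimates and parameterized policies are also outside its scope.

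## References

[1] J. Achiam, D. Held, A. Tamar, and P. Abbeel, *Constrained policy optimization*, ICML, 2017.

[2] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, *On the theory of policy gradient methods: Optimality, approximation, and distribution shift*, J. Mach. Learn. Res., 22 (2021).

[3] M. G. Azar, R. Munos, and H. J. Kappen, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Mach. Learn., 91 (2013).

[4] B. Belousov and J. Peters, *f-divergence constrained policy improvement*, arXiv:1801.00056.

[5] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, 2000.

[6] E. Even-Dar, S. M. Kakade, and Y. Mansour, *Online Markov decision processes*, Math. Oper. Res., 34 (2009).

[7] E. Johnson, C. Pike-Burke, and P. Rebeschini, *Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes*, NeurIPS, 2023.

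[8] S. Kakade and J. Langford, *Approximately optimal approximate reinforcement learning*, ICML, 2002.

[9] J. G. Kuba, C. Schroeder de Witt, and J. Foerster, *Mirror learning: A unifying framework of policy optimisation*, ICML, 2022.

[10] N. Lazić, B. Hao, Y. Abbasi-Yadkori, D. Schuurmans, and C. Szepesvári, *Optimization issues in KL-constrained approximate policy iteration*, arXiv:2102.06234.

[11] G. Li, Y. Wei, Y. Chi, and Y. Chen, *Softmax policy gradient methods can take exponential time to converge*, Math. Program., 201 (2023).

[12] P. Nanda and Z. Chen, *Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework*, arXiv:2605.10671.

[13] J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz, *Trust region policy optimization*, ICML, 2015.

[14] L. Shani, Y. Efroni, and S. Mannor, *Adaptive trust region policy optimization: Global convergence and faster rates for regularized MDPs*, AAAI, 2020.

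[15] L. Xiao, *On the convergence rates of policy gradient methods*, J. Mach. Learn. Res., 23 (2022).

[16] M. Zhao, Y. Li, and Z. Wen, *A stochastic trust-region framework for policy optimization*, arXiv:1911.11640.
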